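# THE PRICE OF AN UNKNOWN BANDWIDTH: NESTED SAMPLING NEAR THE NYQUIST RATE IS ILL-CONDITIONED

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal of unknown bandwidth can be sampled level by level, keeping all earlier samples whenever the level is raised. We show that such nested schemes cannot remain well conditioned near the Nyquist rate. The spectra are dilates of a symmetric convex body in $\mathbb R^d$, and the sampling points and weights are arbitrary. If every bandwidth in an octave is oversampled by at most a factor $1+\varepsilon$, then at some bandwidth the ratio of the frame bounds is at least $c\,\varepsilon^{-\gamma}$, with an explicit $\gamma>0$ depending only on $d$. At the Nyquist rate itself, only countably many bandwidths can be sampled stably. For cubes, where each single level has a perfectly conditioned sampling set, we prove that every countable set of bandwidths can be served and give a polynomial upper bound in $1/\varepsilon$.

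## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be compact, convex and symmetric about the origin, with nonempty interior. For $N>0$ let $\mathcal B_N$ be the space of all $x\in L^2(\mathbb R^d)$ whose Fourier transform $\int x(t)e^{-2\pi i\xi\cdot t}dt$ vanishes outside $N\Omega$. Recovering $x$ from its samples on a locally finite set $\Lambda$ is a moment problem. It is stable if there are weights $w_\lambda\ge0$ and constants $A,B>0$ with

$$A\|x\|^2\le\sum_{\lambda\in\Lambda}w_\lambda|x(\lambda)|^2\le B\|x\|^2,\qquad x\in\mathcal B_N.\tag{1.1}$$

We write $\kappa(\Lambda,N)$ for the infimum of $B/A$ over all weights, with $\kappa=\infty$ if (1.1) cannot be satisfied. The cost of sampling is

$$\operatorname{dens}\Lambda=\limsup_{T\to\infty}T^{-d}\,\#(\Lambda\cap Q_T),\qquad Q_T=[-T/2,T/2)^d,$$

and its benchmark is the Nyquist rate $|N\Omega|$, see [6].

Scherzer and Strohmer [11] reconstruct a signal of unknown bandwidth by moving up through the spaces $\mathcal B_N$ until the data are explained. They use one sampling set and assume that it gives a frame on every level. The samples must therefore be taken at the rate of the largest bandwidth that might occur. If no good bound on the bandwidth is available, samples have to be added as the level rises. The sampling sets are then *nested*:

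$$\Lambda_M\subset\Lambda_N\qquad\text{for }M<N.\tag{1.2}$$

Can such a scheme do as well, at whichever level it stops, as a scheme designed for that level?

The basic example is the cube $\Omega=[-\frac12,\frac12]^d$. For known $N$, the lattice $N^{-1}\mathbb Z^d$ has Nyquist density and $\kappa=1$. For unknown $N$, repeated halving of the mesh keeps $\kappa=1$ but oversamples by a factor up to $2^d$. One might hope to remove this factor by irregular sampling. We show that this necessarily costs stability. Throughout, let

$$\gamma=\frac1{8\log(32d+4)}.$$

For every nested family and $0<\varepsilon\le1$ we prove the following.

* If $\operatorname{dens}\Lambda_N\le(1+\varepsilon)|N\Omega|$ for all $N\in[1,2]$, then $\kappa(\Lambda_N,N)\ge c\,\varepsilon^{-\gamma}$ for some such $N$. With a smaller positive exponent, the bound holds for all $N\in[1,2]$ outside a set of measure $O(\varepsilon^{1/2})$ (Theorem 4.2).
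* At most countably many $N$ satisfy both $\operatorname{dens}\Lambda_N\le|N\Omega|$ and $\kappa(\Lambda_N,N)<\infty$ (Theorem 4.3).

For the cube there are converses. A set of bandwidths admits nested Riesz bases of exponentials if and only if it is countable (Theorem 5.2). Moreover, $\kappa=O(\varepsilon^{-d})$ is attainable on all of $[1,2]$ (Proposition 5.3). Thus for the cube the price of an unknown bandwidth lies between two positive powers of $1/\varepsilon$. We do not determine the best exponent.

The closest earlier results concern particular constructions. Kozma and Lev [5] proved that, for irrational $\alpha$, the nested sets $\{n\in\mathbb Z:\{n\alpha\}<N\}$ give a Riesz basis on an interval of length $N$ exactly when $N\in\mathbb Z+\alpha\mathbb Z$. Theorem 4.3 shows that countability is forced for every nested family, in every dimension. Pfander, Revay and Walnut [7] construct nested Riesz bases for any finite set of interval lengths. Córdova, Gautschi and Ruscheweyh [4] determined the conditioning of the van der Corput sequence. Nested random sampling with logarithmic oversampling is studied in [1].

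Our lower bounds belong to the theory of irregularities of distribution. Theorem 4.3 is an analogue of Schmidt's theorem [9] that a sequence has bounded discrepancy on only countably many intervals $[0,a)$. Our induction over pairs of clusters follows the pattern of [9, 10]. Wagner [12] and Beck [3] proved that the maximum modulus of $\prod_{j\le n}(z-z_j)$ on the unit circle is unbounded for every sequence on that circle, in Beck's case at a polynomial rate. Here we need mean squares, redundant samples and several variables. We replace this product by a matrix polynomial and Schmidt's oscillation by a logarithmic determinant.

Section 2 contains the inequality that drives the induction. In Section 3 we prove the lower bound for trigonometric polynomials, and in Section 4 we transfer it to band-limited signals. The constructions for the cube are in Section 5. Section 6 treats adaptive sampling and Vandermonde matrices. Constants $c,C,C_0$ depend only on $\Omega$ unless stated otherwise.

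## 2 An inequality for rational matrix functions

In Sections 2 and 3 an integral without a domain is the mean over the circle $|z|=1$. We use the matrix Fejér–Riesz theorem in the following form [8].

**Theorem 2.1.** *Let $W$ be a square matrix Laurent polynomial that is positive semidefinite on the circle, with $\det W\not\equiv0$. Then $W=DD^*$ on the circle, where $D$ is a matrix polynomial that is invertible for $|z|<1$.*

For a matrix $H$ with $n$ columns, let $s_1^2,\dots,s_n^2$ be the eigenvalues of $H^*H$, where $s_i\ge 0$. Put

$$\Psi(H)=\sum_{i=1}^n\log\frac{1+s_i^2}{2s_i}\in[0,\infty].$$

This quantity vanishes exactly when $H$ is an isometry.

**Lemma 2.2.** *Let $H$ be a rational matrix function with $n$ columns, all of whose poles lie on the circle, and let $H(\infty)=0$. Then*

$$\int\Psi(H)\ge n\log\frac{1+\sqrt2}{2}.$$

**Proof:** We may assume $\det H^*H\not\equiv0$ on the circle. Choose a scalar polynomial $p$ of degree $m$, with all zeros on the circle, such that $pH$ is a polynomial. Apply Theorem 2.1 to $|p|^2(I+H^*H)$ and to its transpose. This gives

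$$|p|^2(I+H^*H)=D_+^*D_+=D_-^*D_-,$$

where $D_+$ is a polynomial in $z$, invertible for $|z|<1$, and $D_-$ is a polynomial in $1/z$, invertible for $1<|z|\le\infty$. Put $O_+=pD_+^{-1}$ and $O_-=z^{-m}pD_-^{-1}$. On the circle, apart from finitely many points,

$$O_\pm^*(I+H^*H)O_\pm=I,\qquad O_\pm O_\pm^*=(I+H^*H)^{-1}.\tag{2.1}$$

The rational functions $O_\pm$ and $HO_\pm$ are therefore bounded on the circle and have no poles there. Hence $O_+$, $HO_+$, $O_-^*$ and $(HO_-)^*$ extend analytically from the circle to the closed disc. The last of them vanishes at $0$, because $H(\infty)=0$. Define

$$X=(HO_-)^*HO_+,\qquad U=O_-^*O_++X,\qquad Y=(HO_+)^*HO_+.$$

Then $X$ and $U$ are analytic in the closed disc and $X(0)=0$. By (2.1), on the circle $U=O_-^{-1}O_+$ is unitary, $0\le Y\le I$, and $UY=X$.

After multiplying $O_+$ on the right by a constant unitary matrix, we may assume that $U(0)=O_-(\infty)^*O_+(0)$ is positive definite. Let $\alpha_1,\dots,\alpha_n\in(0,1]$ be its eigenvalues and $\alpha$ their geometric mean. Jensen's formula for $\det O_\pm$ gives

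$$n\log\alpha=-\int\log\det(I+H^*H).\tag{2.2}$$

For $0<\tau<1$ the function $F=(I-\tau U)(I+\tau U)^{-1}$ is analytic in the closed disc, and $\operatorname{Re}F=(F+F^*)/2\ge0$ on the circle. Moreover $FY=Y-2\tau(I+\tau U)^{-1}X$, and the last term has mean zero. Thus

$$\int\operatorname{tr}Y=\int\operatorname{tr}\big((\operatorname{Re}F)Y\big)\le\int\operatorname{tr}\operatorname{Re}F=\sum_i\frac{1-\tau\alpha_i}{1+\tau\alpha_i}.$$

Let $\tau\to1$. Since $(1-e^{-s})/(1+e^{-s})$ is concave for $s\ge0$, the limit is at most $n(1-\alpha)/(1+\alpha)$. Concavity of the logarithm now yields

$$\int\log\det Y\le n\log\frac{1-\alpha}{1+\alpha}.\tag{2.3}$$

Finally,

$$\Psi(H)=\tfrac12\log\det(I+H^*H)-\tfrac12\log\det Y-n\log2.$$

The assertion follows from (2.2), (2.3) and $\alpha(1-\alpha)/(1+\alpha)\le(\sqrt2-1)^2$. $\Box$

The Cayley transform $F$ is a device borrowed from the theory of Aleksandrov–Clark measures. The standard polyphase decomposition gives the form of the lemma that we need.

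**Corollary 2.3.** *Let $G$ be a square rational matrix function and $\nu\ge1$ an integer. Let $\mathcal V$ be a linear space of vector polynomials $v$ of degree less than $\nu$ such that $Gv$ has poles only on the circle and vanishes at $\infty$. Then*

$$\int\Psi(G)\ge\frac{\dim\mathcal V}{\nu}\log\frac{1+\sqrt2}{2}.$$

**Proof:** Choose a basis $(v_j)$ of $\mathcal V$ that is orthonormal in $L^2$ of the circle, and write

$$G(z)v_j(z)=\sum_{i=0}^{\nu-1}z^ih_{ij}(z^\nu).$$

The block matrix $H=(h_{ij})$ is rational, has poles only on the circle, and vanishes at $\infty$. For $v=\sum a_jv_j$ and $|z|=1$, the discrete Parseval identity gives

$$|H(z^\nu)a|^2=\frac1\nu\sum_{\omega^\nu=1}|G(\omega z)v(\omega z)|^2,\qquad|a|^2=\frac1\nu\sum_{\omega^\nu=1}|v(\omega z)|^2.$$

Hence $(H^*H)(z^\nu)$ is a compression of $\bigoplus_\omega(G^*G)(\omega z)$. The function $\log\frac{1+s^2}{2s}$ is nonnegative, decreases on $(0,1]$ and increases on $[1,\infty)$. Cauchy interlacing, applied separately to the eigenvalues above and below $1$, gives

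$$\Psi(H(z^\nu))\le\sum_\omega\Psi(G(\omega z)).$$

Integrate and apply Lemma 2.2. $\Box$

## 3 Multi-level sampling of trigonometric polynomials

Let $\mathcal P_N\subset L^2(\mathbb T^d)$, with $\mathbb T=\mathbb R/\mathbb Z$, be the space of trigonometric polynomials with frequencies in $\mathbb Z^d\cap N\Omega$. For $N\ge1$ its dimension is

$$n(N)=|\Omega|N^d+O(N^{d-1}).\tag{3.1}$$

For a finite set $Z\subset\mathbb T^d$, let $\kappa_{\rm per}(Z,N)$ be the least $K\in[1,\infty]$ for which some probability measure $w$ on $Z$ satisfies

$$\|x\|^2\le K\sum_{t\in Z}w(t)|x(t)|^2,\qquad x\in\mathcal P_N.\tag{3.2}$$

Since $1\in\mathcal P_N$, any weighted frame bounds $A,B$ for $Z$ satisfy $B/A\ge\kappa_{\rm per}(Z,N)$.

We compare levels that are arranged as in a Cantor set.

**Definition 3.1.** A *tree of depth $0$* is a set consisting of one positive number. A *tree of depth $h\geq1$* is a union $J=J'\cup J''$ of two trees of depth $h-1$ such that

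$$g:=\max J''-\max J'>0\qquad\text{and}\qquad g\ge8d\operatorname{diam}J''.$$

The *gaps* of $J$ are $g$ and the gaps of $J'$ and $J''$.

A tree of depth $h$ has $2^h$ elements. From now on $\sigma=1/(100d)$.

**Assumption 3.2.** *$J_0\subset[R,(1+\sigma)R]$ is a tree of depth $h$. The sets $Z_N\subset\mathbb T^d$, $N\in J_0$, are nested and satisfy*

$$\#Z_N\le(1+\varepsilon)n(N),\qquad\kappa_{\rm per}(Z_N,N)\le K<\infty.$$

**Proposition 3.3.** *There is a constant $C_0$ with the following property. If Assumption 3.2 holds and all gaps of $J_0$ are at least $g_0:=C_0(1+4^h\varepsilon R)$, then $e^{h/8}\le5K$.*

**Proof:** We may assume $h\ge1$. Then $C_0\le g_0\le\sigma R$, so $g_0$ and $R$ are large when $C_0$ is large. Put $L=2^h$.

*Step 1: Splitting the spectrum into channels.* Let $\varrho=\max\{s:se_1\in\Omega\}$, and let $\Omega'\subset\mathbb R^{d-1}$ be the projection of $\Omega$ along $e_1$. For $d=1$ set $|\Omega'|=1$. By symmetry and convexity, the chord through the origin is a longest chord parallel to $e_1$. Hence

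$$|\Omega|\le2\varrho|\Omega'|.\tag{3.3}$$

Set

$$b=\lfloor\varrho g_0/100\rfloor,\qquad k_*=bR^{d-1}|\Omega'|,\qquad\zeta(t)=e^{2\pi ibt_1}.$$

Enumerate as $\xi_1,\dots,\xi_{k_0}$ the integer points $(a,y)$ with $0\le a<b$ and $y\in(1+\sigma)R\Omega'$. We call their indices *ordinary channels* and put $u_j(t)=e^{2\pi i\xi_j\cdot t}$. For large $C_0$ we have $k_0\le1.02k_*$.

By convexity there are integers $l_i(N)\le r_i(N)$, $N\in J_0$, such that

$$\xi_i+mbe_1\in N\Omega\iff l_i(N)\le m<r_i(N)\qquad(m\in\mathbb Z).$$

We choose $l_i$ nonincreasing and $r_i$ nondecreasing in $N$. This is possible also when some of these ranges are empty.

Call a channel *central* if $y\in(1-\sigma)R\Omega'$. For large $C_0$ there are at least $0.98k_*$ central channels. Over such a $y$, the body $R\Omega=(1-\sigma)R\Omega+\sigma R\Omega$ has a chord of length at least $2\sigma R\varrho\ge b$. So a central channel has a nonempty range on every level. Since $(N+g)\Omega\supset N\Omega+[0,\varrho g]e_1$, it satisfies

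$$r_i(N+g)-r_i(N)\ge\lfloor\varrho g/b\rfloor\qquad(N,\,N+g\in J_0,\ g>0).\tag{3.4}$$

*Step 2: Removing the redundancy.* Let $w_N$ be a measure as in (3.2) on level $N$, and let $Z=Z_{\max J_0}$. Let $\bar w$ be the sum of $L^{-1}\sum_Nw_N$ and the uniform probability measure on $Z$. On $Z_N$ put $\mu_N=w_N+\bar w$. This measure has mass at most $3$, and $0<\bar w\le\mu_N\le(L+1)\bar w$ on $Z_N$.

For each $N$, choose an orthonormal basis of the orthogonal complement of $\mathcal P_N|_{Z_N}$ in $L^2(\mu_N)$. Extend its elements by zero to $Z$. Each of these functions $u_i$ defines an *auxiliary channel*. For it we set $l_i=0$ on all levels, $r_i=1$ on its own level, and $r_i=0$ on the other levels. Its squared norm in every $L^2(\mu_M)$ is at most $L+1$.

There are $k_1\le CL\varepsilon R^d$ auxiliary channels, whereas $k_*\ge cC_0L^2\varepsilon R^d$. For large $C_0$, therefore,

$$(L+1)k_1\le k_*/100,\qquad0.98k_*\le k:=k_0+k_1\le1.03k_*.\tag{3.5}$$

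On every level the functions

$$\zeta^mu_i,\qquad1\le i\le k,\quad l_i(N)\le m<r_i(N),\tag{3.6}$$

now form a basis of $L^2(\mu_N)$. By (3.2) and orthogonality, the coefficient vector of any $f$ in this basis has squared length at most $K\|f\|_{\mu_N}^2$.

*Step 3: A matrix polynomial for each level.* Say that a column $f=(f_i)_{i\le k}$ of Laurent polynomials *vanishes on $Z_N$* if

$$\sum_iu_i(t)f_i(\zeta(t))=0\qquad(t\in Z_N).$$

Expand $\zeta^{r_j(N)}u_j=\sum_{i,m}a^{(j)}_{im}\zeta^mu_i$ in the basis (3.6), and define the $k\times k$ matrix

$$(P_N(z))_{ij}=\delta_{ij}z^{r_j(N)}-\sum_ma^{(j)}_{im}z^m.$$

Its columns vanish on $Z_N$, and its $i$-th row contains only exponents in $[l_i(N),r_i(N)]$. By Step 2,

$$\int\operatorname{tr}P_NP_N^*\le k+K\big(3k_0+(L+1)k_1\big)\le5Kk.\tag{3.7}$$

The leading coefficient of $\det P_N$ is $1$, so Jensen's formula gives

$$\int\log|\det P_N|\ge0.\tag{3.8}$$

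We also need the following fact. *If all columns of a square Laurent polynomial matrix $X$ vanish on $Z_N$, then $\det X$ is divisible by*

$$p_N(z)=\prod_{t\in Z_N}(z-\zeta(t)).$$

Indeed, suppose exactly $m$ points $t\in Z_N$ have $\zeta(t)=z_0$. Because (3.6) spans all functions on $Z_N$, the corresponding $m$ rows $(u_i(t))_i$ are linearly independent. They are left null vectors of $X(z_0)$. Thus $\det X$ vanishes at $z_0$ to order at least $m$.

*Step 4: Factorization on a subtree.* For each tree $J$ occurring in the construction of $J_0$, put

$$W_J=\frac1{\#J}\sum_{N\in J}P_NP_N^*,\qquad\Phi(J)=\frac1k\int\log\det W_J.$$

Let $l_i=\min_{N\in J}l_i(N)$ and $r_i=\max_{N\in J}r_i(N)$. Write $z^l$ and $z^r$ for the diagonal matrices with these exponents.

Theorem 2.1 gives $z^{-l}W_Jz^l=\widetilde D\widetilde D^*$ on the circle. The $i$-th row of the left side has degree at most $r_i-l_i$. The same is true of $\widetilde D$, since $(\widetilde D(1/\bar z)^*)^{-1}$ is bounded at $\infty$. Hence $D_J=z^l\widetilde D$ satisfies $W_J=D_JD_J^*$, and its $i$-th row contains only exponents in $[l_i,r_i]$.

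Here we use that the sets are nested. All columns of all $P_N$, $N\in J$, vanish on $Z_{\min J}$. By Step 3 and the Cauchy–Binet formula, $\det W_J/|p_{\min J}|^2$ is bounded on the circle. So $\det D_J$ has at least $\#Z_{\min J}\ge n(\min J)$ zeros on the circle, counted with multiplicity.

The matrix $M_J=z^{-r}D_J$ is a polynomial in $1/z$. Its determinant has degree at most $\sum_i(r_i-l_i)\le n(\max J)+k_1$ in this variable. Consequently $\det M_J$ has at most

$$\Delta(J)=n(\max J)-n(\min J)+k_1\tag{3.9}$$

zeros in $1<|z|\le\infty$.

*Step 5: The gain at a branching.* Let $J=J'\cup J''$ have gap $g$, and put $G=D_{J''}^{-1}D_{J'}$. Primes will indicate the quantities belonging to $J'$ and $J''$. Since $W_J=\frac12D_{J''}(I+GG^*)D_{J''}^*$,

$$\Phi(J)=\frac{\Phi(J')+\Phi(J'')}2+\frac1k\int\Psi(G).\tag{3.10}$$

Let $\nu=\lfloor\varrho g/b\rfloor\ge100$. The vector polynomials $v$ of degree less than $\nu$ form a space of dimension $\nu k$. We count the linear conditions needed to place $v$ in the space $\mathcal V$ of Corollary 2.3.

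In the open disc none are needed, because $G=(\widetilde D'')^{-1}z^{l'-l''}\widetilde D'$ and $l_i'\ge l_i''$. Outside the disc write

$$Gv=z^{-1}M_{J''}^{-1}y,\qquad y=z\,z^{-r''}D_{J'}v.$$

At most $\sum_i\max(0,\nu+r_i'-r_i'')$ conditions make $y$ a polynomial in $1/z$. By (3.9) and the Smith normal form of $M_{J''}$, at most $\Delta(J'')$ further conditions make $M_{J''}^{-1}y$ analytic in $1<|z|\le\infty$. Therefore

$$\dim\mathcal V\ge\sum_i\min(\nu,r_i''-r_i')-\Delta(J'').$$

By (3.4), each central channel contributes $\nu$ to the sum. The other ordinary channels contribute at least $0$, and the auxiliary ones at least $-1$. By (3.1), (3.3) and $\operatorname{diam}J''\le g/(8d)$, for large $C_0$,

$$\Delta(J'')\le\frac{1.02}{8}\,|\Omega|R^{d-1}g+O(R^{d-1})+k_1\le0.26\,\nu k_*+k_*+k_1.$$

Together with (3.5), this gives

$$\dim\mathcal V\ge0.72\,\nu k_*-k_*-2k_1\ge0.7\,\nu k_*\ge\tfrac23\nu k.$$

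Corollary 2.3 shows that the last term of (3.10) is at least $\frac23\log\frac{1+\sqrt2}2>\frac18$.

By (3.8), $\Phi\ge0$ on trees of depth $0$. Hence $\Phi(J_0)\ge h/8$. On the other hand, (3.7) and concavity of the logarithm give

$$\Phi(J_0)\le\log\Big(\frac1k\int\operatorname{tr}W_{J_0}\Big)\le\log(5K).\qquad\Box$$

### 3.1 Instability on a range of levels

It remains to find deep trees in large sets of bandwidths.

**Lemma 3.4.** *Let $E\subset[1,2]$, $K\ge1$ and $0<\varepsilon\le1$. Suppose that $e^{h/8}\le5K$ whenever $E$ contains a tree of depth $h$ with diameter at most $\sigma$ and all gaps at least $6C_04^h\varepsilon$.*

*(i) If $E=[1,2]$, then $K\ge c\,\varepsilon^{-\gamma}$.*

*(ii) For $0<\beta<1$, the outer measure of $E$ is at most $CK^C\varepsilon^\beta$, where $C=C(\Omega,\beta)$.*

**Proof:** (i) Put $g=6C_04^h\varepsilon$. The set

$$\Big\{1+g\sum_{j=0}^{h-1}a_j(8d+1)^j:\ a_j\in\{0,1\}\Big\}$$

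is a tree of depth $h$ with gaps at least $g$. Its diameter is at most $6C_0\varepsilon(32d+4)^h$. Take the largest $h\geq0$ for which this bound is at most $\sigma$. Then $e^{h/8}\ge c\,\varepsilon^{-\gamma}$. If there is no such $h$, the assertion follows from $K\ge1$.

(ii) Let $h$ be the least integer with $e^{h/8}>5K$, and put $g=6C_04^h\varepsilon$. We may assume $g\le\sigma$, since otherwise the bound is trivial. We consider only trees in $E$ whose gaps are at least $g$.

Choose an integer $q$ with $q^\beta\ge8d+2$. Divide $[1,2]$ into cells of length $\sigma$. Subdivide each cell into $q$ equal parts, $j$ times in succession, where $j$ is maximal with $\sigma q^{-j}\ge g$.

Consider the cells $i$ generations above the smallest ones that contain no tree of depth $m$. Let $f(i,m)$ be the largest number of smallest cells meeting $E$ inside such a cell. Then $f(i,0)=0$ and $f(0,m)\le1$. If two children of a cell are at least $8d+1$ positions apart and both contain trees of depth $m-1$, the union of those trees has depth $m$. Therefore

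$$f(i,m)\le(8d+1)f(i-1,m)+q\,f(i-1,m-1).$$

By induction, $f(i,m)\le(8d+2)^iq^m$. No cell of length $\sigma$ contains a tree of depth $h$. So the outer measure of $E$ is at most

$$q^{h-(1-\beta)j}\le Cq^hg^{1-\beta}\le C(4q)^h\varepsilon^{1-\beta}.$$

Since $h\le8\log(5K)+1$, replacing $\beta$ by $1-\beta$ proves the assertion. $\Box$

**Theorem 3.5.** *Let $0<\varepsilon\le1$, $R\ge1/\varepsilon$ and $K\ge1$. Let $Z_N\subset\mathbb T^d$, $N\in[R,2R]$, be nested finite sets. Let $E$ consist of those $N$ for which $\#Z_N\le(1+\varepsilon)n(N)$ and $\kappa_{\rm per}(Z_N,N)\le K$.*

*(i) If $E=[R,2R]$, then $K\ge c\,\varepsilon^{-\gamma}$.*

*(ii) For $0<\beta<1$, the outer measure of $E$ is at most $CK^C\varepsilon^\beta R$, where $C=C(\Omega,\beta)$.*

**Proof:** Let $J\subset E/R$ be a tree as in Lemma 3.4, and put $R'=R\min J\le2R$. Then $RJ\subset[R',(1+\sigma)R']$. Its gaps are at least $6C_04^h\varepsilon R\ge C_0(1+4^h\varepsilon R')$. Proposition 3.3 thus verifies the hypothesis of Lemma 3.4 for $E/R$. $\Box$

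## 4 Sampling band-limited signals of unknown bandwidth

We pass from $\mathcal P_N$ to $\mathcal B_N$ by wrapping a large cube onto the torus and adding a few samples along the seam.

**Proposition 4.1.** *Let $\varepsilon>0$, and let $J\subset[N_0,(1+\sigma)N_0]$ be a tree of depth $h$ with gaps at least $3C_04^h\varepsilon N_0$. Let $\Lambda_N$, $N\in J$, be nested, with*

$$\operatorname{dens}\Lambda_N\le(1+\varepsilon)|N\Omega|,\qquad\kappa(\Lambda_N,N)\le K.$$

*Then $e^{h/8}\le5K$.*

**Proof:** Let $K'>K$. On each level choose weights satisfying (1.1) with $B=1$ and $A=1/K'$. Fix $0<\theta<1$ with $1+\varepsilon<(1+2\varepsilon)(1-\theta)^d$, and a Schwartz function $\varphi\in\mathcal B_{\theta N_0}$ with $\|\varphi\|=1$. Fix a lattice $\Gamma=a\mathbb Z^d$ so fine that, with weights $a^d$, it satisfies (1.1) on $\mathcal B_{2N_0}$ with $A=B=1$.

For large $T$, split $Q_T$ into $Q'=Q_{T-2\sqrt T}$ and $Q''=Q_T\setminus Q'$. Put $\chi'=|\varphi|^2*1_{Q'}$ and $\chi''=|\varphi|^2*1_{Q''}$.

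Let $x$ be a $T\mathbb Z^d$-periodic trigonometric polynomial with frequencies in $(1-\theta)N\Omega$. Then $x\,\varphi(\cdot-s)\in\mathcal B_N$ for all $s$. Apply (1.1) to this function, with $\Lambda_N$ for $s\in Q'$ and with $\Gamma$ for $s\in Q''$. Integration in $s$ gives

$$\frac1{K'}\int_{Q_T}|x|^2\le\sum_{\lambda\in\Lambda_N}w_\lambda\chi'(\lambda)|x(\lambda)|^2+\sum_{\lambda\in\Gamma}a^d\chi''(\lambda)|x(\lambda)|^2\le\int_{Q_T}|x|^2.\tag{4.1}$$

Discard the points of $\Lambda_N$ outside $Q_T$, and the points of $\Gamma$ at distance more than $\sqrt T$ from $Q''$. The upper bound in (1.1), applied to translates of $\varphi$, shows that the weight of $\Lambda_N$ in a unit cube is uniformly bounded. Since $\varphi$ decays rapidly, the total weight discarded from (4.1) tends to $0$ as $T\to\infty$. By the Cauchy–Schwarz inequality for the Fourier coefficients, $\sup|x|^2$ is at most a constant independent of $T$ times $\int_{Q_T}|x|^2$. So (4.1) persists with lower bound $1/K'-o(1)$. Taking $x=1$ shows that the remaining weight is at most $T^d$.

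Divide the remaining points by $T$ and reduce them modulo $\mathbb Z^d$. Index the resulting nested sets by $\widetilde N=(1-\theta)TN$. For large $T$ they satisfy

$$\kappa_{\rm per}(Z_{\widetilde N},\widetilde N)\le K'+o(1),$$

$$\#Z_{\widetilde N}\le\#(\Lambda_N\cap Q_T)+O(T^{d-1/2})\le(1+2\varepsilon)n(\widetilde N).$$

With $R=(1-\theta)TN_0$, the gaps of the scaled tree are at least $3C_04^h\varepsilon R\ge C_0(1+4^h\cdot2\varepsilon R)$ for large $T$. Proposition 3.3 gives $e^{h/8}\le5K'+o(1)$. Let $T\to\infty$ and then $K'\to K$. $\Box$

Our two main results follow.

**Theorem 4.2.** *Let $\Lambda_N\subset\mathbb R^d$, $N\in[1,2]$, be nested, and let $0<\varepsilon\le1$.*

*(i) If $\operatorname{dens}\Lambda_N\le(1+\varepsilon)|N\Omega|$ for all $N\in[1,2]$, then*

$$\sup_{1\le N\le2}\kappa(\Lambda_N,N)\ge c\,\varepsilon^{-\gamma}.$$

*(ii) For $K\ge1$ and $0<\beta<1$, the set*

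$$\{N\in[1,2]:\ \operatorname{dens}\Lambda_N\le(1+\varepsilon)|N\Omega|,\ \kappa(\Lambda_N,N)\le K\}$$

*has outer measure at most $CK^C\varepsilon^\beta$, where $C=C(\Omega,\beta)$.*

**Proof:** By Proposition 4.1 with $N_0=\min J\le2$, the set in (ii) satisfies the hypothesis of Lemma 3.4. $\Box$

The choice $\beta=3/4$, $K=\varepsilon^{-1/(4C)}$ gives the exceptional set of measure $O(\varepsilon^{1/2})$ mentioned in the introduction.

**Theorem 4.3.** *Let $E\subset(0,\infty)$, and let $\Lambda_N$, $N\in E$, be nested. Suppose that $\operatorname{dens}\Lambda_N\le|N\Omega|$ and $\kappa(\Lambda_N,N)<\infty$ for all $N\in E$. Then $E$ is at most countable.*

*More precisely, for $K\geq1$ the $h$-th derived set in $(0,\infty)$ of*

$$E_K=\{N\in E:\kappa(\Lambda_N,N)\le K\}$$

*is empty whenever $h>8\log(5K)$.*

**Proof:** Every neighbourhood of a point of the $h$-th derived set contains a tree of depth $h$ in $E_K$. For $h=0$ this is clear. For the induction step, choose two distinct points of the $(h-1)$-th derived set in the interior of the neighbourhood, and join sufficiently small trees near them.

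So if the $h$-th derived set is nonempty, $E_K$ contains a tree of depth $h$ inside some interval $[N_0,(1+\sigma)N_0]$. Proposition 4.1 applies to this tree for all sufficiently small $\varepsilon>0$ and gives $h\le8\log(5K)$.

A subset of the line has at most countably many isolated points. Hence each $E_K$ is at most countable, and so is $E=\bigcup_{K\in\mathbb N}E_K$. $\Box$

## 5 Nested sampling sets for the cube

In this section $\Omega=[-\frac12,\frac12]^d$. We use a special case of Avdonin's theorem [2], as stated in [5, Theorem 3.3].

**Theorem 5.1.** *Let $\lambda_j=(j+\delta_j+a)/N$, $j\in\mathbb Z$, be a separated real sequence with bounded $\delta_j$. Suppose that for some integer $m\geq1$*

$$\sup_i\Big|\frac1m\sum_{j=1}^m\delta_{i+j}\Big|<\frac14.$$

*Then $\{e^{2\pi i\lambda_j\xi}\}$ is a Riesz basis of $L^2$ on any interval of length $N$.*

**Theorem 5.2.** *Let $E\subset(0,\infty)$. There are nested sets $\Lambda_N\subset\mathbb R^d$, $N\in E$, such that each system $\{e^{2\pi i\lambda\cdot\xi}\}_{\lambda\in\Lambda_N}$ is a Riesz basis of $L^2(N\Omega)$, if and only if $E$ is at most countable.*

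**Proof:** By Landau's theorem [6], the frequencies of such a Riesz basis have density $|N\Omega|$. Necessity therefore follows from Theorem 4.3. For sufficiency we may take $d=1$ and form Cartesian products afterwards.

Call a separated set $\Lambda\subset\mathbb R$ *regular of density $N$* if it has a right-continuous counting function $n_\Lambda$, with a freely chosen real additive constant, such that $f(t)=n_\Lambda(t)-Nt$ is bounded and has a bounded primitive. The lattice $N^{-1}\mathbb Z$ is regular.

Every regular set gives a Riesz basis. Enumerate it increasingly and put $\delta_j=\frac12-f(\lambda_j)$. Then $\lambda_j=(j+\delta_j+a)/N$ for a constant $a$, and

$$2N\int_{\lambda_j}^{\lambda_{j+1}}f(t)\,dt=\delta_j^2-\delta_{j+1}^2-\delta_j-\delta_{j+1}.$$

So the partial sums of the $\delta_j$ are bounded, and Theorem 5.1 applies.

Next let $\Lambda'\subset\Lambda''$ be regular of densities $N'$ and $N''$, and let $N'<N<N''$. We insert a regular set of density $N$ between them. The set $\Lambda''\setminus\Lambda'=\{t_j\}_{j\in\mathbb Z}$, in increasing order, is regular of density $N''-N'$. In particular its successive distances are bounded. Put

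$$\theta=\frac{N-N'}{N''-N'},\qquad s=\min(\theta,1-\theta).$$

For any sequence $y_j\in[-1,2]$ with $|y_{j+1}-y_j|\le s$, the integers $a_j=\lfloor\theta j+y_j\rfloor$ have increments $0$ or $1$. Add $t_j$ to $\Lambda'$ exactly when $a_j-a_{j-1}=1$. The counting function of the added points equals $a_j$ on $[t_j,t_{j+1})$. The resulting set is therefore regular of density $N$, provided that the partial sums of $(a_j-\theta j)(t_{j+1}-t_j)$ are bounded.

To achieve this, start with $y_0=0$. If the sum over the indices $0,\dots,j$ is negative, put $y_{j+1}=\min(y_j+s,2)$. Otherwise put $y_{j+1}=\max(y_j-s,-1)$. We have $a_j-\theta j>1$ when $y_j=2$, and $a_j-\theta j\le-1$ when $y_j=-1$. Thus, after at most $3/s+1$ steps with unchanged sign, the sum moves towards zero. Its terms are bounded, so it stays bounded. Use the same rule backwards for negative $j$.

Finally, begin with the nested lattices $\Lambda_{2^j}=2^{-j}\mathbb Z$, $j\in\mathbb Z$. Insert the remaining elements of $E$ one at a time, each between its two nearest neighbours among the levels already defined. $\Box$

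For $\theta_1,\theta_2,\ldots\in[0,1)$, let $V_n=(e^{2\pi im\theta_j})_{1\le j\le n,\ 0\le m<n}$. For the binary van der Corput sequence, the spectral condition number satisfies $\operatorname{cond}V_n\le\sqrt{2n}$ by [4]. This gives a polynomial counterpart to Theorem 4.2.

**Proposition 5.3.** *For $0<\varepsilon\le1$ there are nested sets $\Lambda_N$, $N\in[1,2]$, with $\operatorname{dens}\Lambda_N\le(1+\varepsilon)N^d$ and $\kappa(\Lambda_N,N)\le C\varepsilon^{-d}$.*

**Proof:** Let $(\theta_j)$ be the van der Corput sequence. Put $T=2d/\varepsilon$ and $\Gamma_n=T(\{\theta_1,\dots,\theta_n\}+\mathbb Z)$. If $x\in L^2(\mathbb R)$ has spectrum in $[\xi_0,\xi_0+n/T]$, Parseval's identity gives

$$\sum_{\lambda\in\Gamma_n}|x(\lambda)|^2=\frac1T\int_0^{1/T}\Big|V_n\big(\hat x(\xi_0+\xi+m/T)\big)_{0\le m<n}\Big|^2d\xi.$$

So the ratio of the frame bounds is at most $2n$. Take $\Lambda_N=(\Gamma_{\lceil NT\rceil})^d$. Then $\kappa(\Lambda_N,N)\le(4T+2)^d$, and the density is at most $(N+1/T)^d\le(1+\varepsilon)N^d$. $\Box$

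## 6 Consequences for numerical reconstruction

Consider any deterministic procedure that chooses points $t_1,t_2,\ldots\in\mathbb T^d$ and observes $x(t_j)+\delta_j$. Each point may depend on all earlier observations. After

$$m(N)=\lfloor(1+\varepsilon)n(N)\rfloor$$

observations the procedure is stopped and told the level $N$. It then returns an approximation $x^\delta\in L^2(\mathbb T^d)$, computed by any linear or nonlinear method.

**Corollary 6.1.** *Let $0<\varepsilon\le1$, $R\ge1/\varepsilon$ and $\delta>0$. For every such procedure there are $N\in[R,2R]$, $x\in\mathcal P_N$ and errors with $m(N)^{-1}\sum_{j\le m(N)}|\delta_j|^2\le\delta^2$ such that*

$$\|x^\delta-x\|\ge c\,\varepsilon^{-\gamma/2}\,\delta.$$

**Proof:** Run the procedure on zero data, and let $Z_N$ be the set of its first $m(N)$ points. By Theorem 3.5(i), there are a level $N$ and an $x\in\mathcal P_N$ with

$$\frac1{m(N)}\sum_{j\le m(N)}|x(t_j)|^2\le\delta^2,\qquad\|x\|\ge c\,\varepsilon^{-\gamma/2}\delta.$$

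Both $x$ and $-x$ produce zero data with admissible errors. The common output is at distance at least $\|x\|$ from one of them. $\Box$

For the cube, if $N$ is announced before sampling, interpolation at $n(N)$ grid points has error at most $\delta$. In that case the loss in Corollary 6.1 comes entirely from not knowing the bandwidth in advance.

Finally, the polynomial growth found in [4] for the van der Corput sequence occurs, possibly with a smaller exponent, for every sequence of nodes.

**Corollary 6.2.** *There is an absolute constant $c>0$ such that every sequence $(\theta_j)$ satisfies $\operatorname{cond}V_n\ge c\,n^{1/58}$ for infinitely many $n$.*

**Proof:** Apply Theorem 3.5(i) with $d=1$, $\Omega=[-1,1]$ and $\varepsilon=1/R$. Let $Z_N$ consist of the first $n=2\lfloor N\rfloor+1$ nodes. Then $\kappa_{\rm per}(Z_N,N)\le(\operatorname{cond}V_n)^2$, and $\gamma/2=1/(16\log36)>1/58$. Let $R\to\infty$. $\Box$
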